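# Short Proofs of the Error Bounds for Decoupled Gaussian Process Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decoupled sampling draws a function from a Gaussian process posterior by correcting a draw from an approximate prior. Wilson et al. (2020) justify the method by bounding its error in Wasserstein distance and in covariance. Their analysis estimates the two errors separately and imports a chaining bound for random Fourier features. We give a shorter, self-contained proof. The prior enters a posterior sample only through an integral against one signed measure. A single application of Cauchy–Schwarz bounds the total variation of this measure, which controls both errors. An elementary comparison of cosines with linear functions then replaces the chaining. The resulting constants never exceed the original ones, and their dependence on the inverse kernel matrix improves by a square root.

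## 1 Introduction

Monte Carlo methods for Gaussian processes (GPs) need posterior samples that are cheap to evaluate and close to the right distribution. Wilson et al. (2020) obtain such samples by applying Matheron's rule, a classical identity for Gaussian conditionals, to a finite Fourier expansion of the prior. Their main theoretical result has two parts, their Propositions 3 and 4. Each bounds the sampling error by the error of a sparse GP plus a multiple of the error in the prior. Wilson et al. (2021) and Terenin (2022) later adapted this analysis.

The original proof has three ingredients: a chain of norm inequalities for sample paths, a term-by-term estimate of an operator on covariance functions, and a uniform bound for random Fourier features. The last is due to Sutherland and Schneider (2015), who derive it from a version of Dudley's entropy integral after truncating the frequencies.

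We replace the first two ingredients with one two-line estimate, and the third with an inequality between two suprema. We use no result of the papers above. Beyond elementary probability, we need only Bochner's theorem, which defines the features, and the triangle inequality for the Wasserstein distance. For completeness we also prove Matheron's rule, by the classical argument, which we do not claim to improve.

## 2 Review of decoupled sampling

Let $\mathcal X\subset\mathbb R^d$ be compact with diameter $D$, and let $f\sim\mathcal{GP}(0,k)$ have a continuous kernel and continuous paths. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the supremum norm on $\mathcal X$ or $\mathcal X^2$. For random elements $g,g'$ of a separable Banach space $B$, the distance $W_{2,B}(g,g')$ is the infimum of $(\mathbb E\|g-g'\|_B^2)^{1/2}$ over all couplings. The exact posterior given data $\mathbf y$ is denoted $f\mid\mathbf y$.

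### 2.1 Sparse posteriors

Fix inducing locations $\mathbf Z=(z_1,\dots,z_m)$ in $\mathcal X$ with $\mathbf K=k(\mathbf Z,\mathbf Z)$ invertible, and a distribution $q$ on $\mathbb R^m$. The *sparse posterior* $f^{(s)}$ is obtained by drawing $\mathbf u\sim q$ and conditioning on $f(\mathbf Z)=\mathbf u$. Set
$$
\boldsymbol\alpha(x)=\mathbf K^{-1}k(\mathbf Z,x),\qquad
\kappa=\|k\|_\infty\,\|\mathbf K^{-1}\|_{\infty\to1},
$$
where $\|\cdot\|_{\infty\to1}$ is the operator norm from $\ell^\infty$ to $\ell^1$.

### 2.2 Approximate priors

An *approximate prior* is any random continuous function $f^{(w)}$ independent of $\mathbf u$. It defines the *decoupled sample path*
$$
f^{(d)}(x)=f^{(w)}(x)+\boldsymbol\alpha(x)^\top\big(\mathbf u-f^{(w)}(\mathbf Z)\big). \tag{1}
$$
The covariance functions of these processes are written $k^{(w)},k^{(s)},k^{(d)},k^{(f\mid\mathbf y)}$. Whenever they appear, second moments are assumed finite.

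Suppose that $k$ is stationary on $\mathbb R^d$ and normalized by $k(0)=1$. Bochner's theorem gives a random frequency $\theta$ with $k(t)=\mathbb E\cos(\theta^\top t)$. The *random Fourier feature* (RFF) prior of Rahimi and Recht (2007) is
$$
f^{(w)}(x)=\sqrt{2/\ell}\,\sum_{i=1}^\ell w_i\cos(\theta_i^\top x+\tau_i),
$$
where $w_i\sim\mathcal N(0,1)$, $\theta_i\sim\theta$ and $\tau_i\sim U(0,2\pi)$ are all independent. For this prior, $k^{(w)}$ and $k^{(d)}$ are computed given the features $(\theta_i,\tau_i)$, and $\mathbb E_\phi$ averages over the features. We measure the size of the frequencies by
$$
\rho=\mathbb E\Big(\frac1\ell\sum_{i=1}^\ell|\theta_i|^2\Big)^{1/2},
\qquad\text{so that}\qquad
\mathbb E|\theta|\le\rho\le\min\Big\{\mathbb E\max_{i\le\ell}|\theta_i|,\ (\mathbb E|\theta|^2)^{1/2}\Big\}. \tag{2}
$$

## 3 Bounding errors with Matheron's rule

The argument has three steps: (i) split a Gaussian variable into a regression and an independent residual, (ii) use this splitting to bound the regression weights, and (iii) read off both error bounds.

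**Theorem 1 (Matheron's rule).** *Let $\mathbf a,\mathbf b$ be jointly Gaussian with $\operatorname{Cov}(\mathbf b,\mathbf b)$ invertible, and put $\mathbf S=\operatorname{Cov}(\mathbf a,\mathbf b)\operatorname{Cov}(\mathbf b,\mathbf b)^{-1}$. Then $\mathbf a-\mathbf S\mathbf b$ is independent of $\mathbf b$, and*
$$
(\mathbf a\mid\mathbf b=\boldsymbol\beta)\overset{\mathrm d}{=}\mathbf a+\mathbf S(\boldsymbol\beta-\mathbf b).
$$

*Proof.* The vectors $\mathbf a-\mathbf S\mathbf b$ and $\mathbf b$ are jointly Gaussian and uncorrelated, hence independent. In $\mathbf a=(\mathbf a-\mathbf S\mathbf b)+\mathbf S\mathbf b$, conditioning therefore preserves the law of the first term and turns the second into $\mathbf S\boldsymbol\beta$. ∎

This proof is traditional in geostatistics (Chilès and Delfiner, 2012) and also appears in Wilson et al. (2021, Section 2.3). The independence it provides limits the size of the weights.

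**Lemma 2.** *Let the scalar $\xi$ be jointly Gaussian with $f(\mathbf Z)$, and put $\mathbf v=\mathbf K^{-1}\operatorname{Cov}(f(\mathbf Z),\xi)$. Then $\|\mathbf v\|_1^2\le\|\mathbf K^{-1}\|_{\infty\to1}\operatorname{Var}\xi$.*

*Proof.* By Theorem 1, $\mathbf v^\top\mathbf K\mathbf v=\operatorname{Var}(\mathbf v^\top f(\mathbf Z))\le\operatorname{Var}\xi$. With $\mathbf s=\operatorname{sign}(\mathbf v)$, Cauchy–Schwarz gives
$$
\|\mathbf v\|_1^2=(\mathbf s^\top\mathbf v)^2\le(\mathbf s^\top\mathbf K^{-1}\mathbf s)(\mathbf v^\top\mathbf K\mathbf v)\le\|\mathbf K^{-1}\|_{\infty\to1}\operatorname{Var}\xi. \qquad ∎
$$

In kernel interpolation, $\sup_x\|\boldsymbol\alpha(x)\|_1$ is called the Lebesgue constant, and estimates of this kind are familiar there (Wendland, 2005, Chapter 12; De Marchi and Schaback, 2010).

### 3.1 Pathwise updates as signed measures

Applying Theorem 1 to each finite set of locations shows that $f^{(s)}$ has the law of (1) with $f$ in place of $f^{(w)}$. As is customary in kriging, we record the residual at $x$ by the signed measure
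$$
r_x=\delta_x-\sum_{j=1}^m\alpha_j(x)\,\delta_{z_j}.
$$
With $\mathbf u$ independent of both priors, we may then take
$$
f^{(s)}(x)=\int f\,\mathrm dr_x+\boldsymbol\alpha(x)^\top\mathbf u,
\qquad
f^{(d)}(x)=\int f^{(w)}\,\mathrm dr_x+\boldsymbol\alpha(x)^\top\mathbf u. \tag{3}
$$
Lemma 2 with $\xi=f(x)$ bounds the total variation of $r_x$:
$$
|r_x|(\mathcal X)\le1+\|\boldsymbol\alpha(x)\|_1\le\Lambda,\qquad\text{where }\Lambda=1+\sqrt\kappa. \tag{4}
$$

### 3.2 Error bounds

A sample path is integrated against $r_x$ once, so its error grows by at most a factor $\Lambda$.

**Proposition 3.** *For every approximate prior,*
$$
W_{2,L^2(\mathcal X)}\big(f^{(d)},f\mid\mathbf y\big)\le W_{2,L^2(\mathcal X)}\big(f^{(s)},f\mid\mathbf y\big)+\operatorname{vol}(\mathcal X)^{1/2}\Lambda\;W_{2,C(\mathcal X)}\big(f^{(w)},f\big).
$$

*Proof.* See Appendix A.1. ∎

A covariance is integrated once in each argument, so its error grows by at most $\Lambda^2$.

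**Proposition 4.** *For every approximate prior,*
$$
\|k^{(d)}-k^{(s)}\|_\infty\le\Lambda^2\,\|k^{(w)}-k\|_\infty. \tag{5}
$$
*For the RFF prior with $\mathbb E|\theta|<\infty$ and any $\ell\ge1$,*
$$
\mathbb E_\phi\|k^{(d)}-k^{(f\mid\mathbf y)}\|_\infty\le\|k^{(s)}-k^{(f\mid\mathbf y)}\|_\infty+\frac{14\,D\rho\,\Lambda^2}{\sqrt\ell}. \tag{6}
$$

*Proof.* See Appendix A.2. ∎

## 4 Comparison with earlier analyses

**Recovering the original statements.** Wilson et al. (2020) have $C_1$ in place of $\operatorname{vol}(\mathcal X)^{1/2}\Lambda$, and $C_2C_3$ in place of $14D\rho\Lambda^2$, where
$$
C_1=\sqrt{2D^d(1+\kappa^2)},\qquad
C_2=48\gamma D\sqrt d\,\Big(\mathbb E\max_{i\le\ell}|\theta_i|+L\Big),\qquad
C_3=m(1+\kappa)^2.
$$
Here $C_2$ comes from Proposition 4 of Sutherland and Schneider (2015), $L$ is a Lipschitz constant of $k$, and $0.803<\gamma<1.542$. The statement of $C_3$ prints a function-space subscript on the norm of the matrix $\mathbf K^{-1}$. We use the $\ell^\infty\to\ell^1$ norm, as its proof does.

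Since $\boldsymbol\alpha(z_1)$ is a coordinate vector, Lemma 2 gives $\kappa\ge1$. Hence
$$
\Lambda^2\le2(1+\kappa)\le\min\{2(1+\kappa^2),\,C_3\}.
$$
The domain lies in a cube of side $D$, so $\operatorname{vol}(\mathcal X)^{1/2}\Lambda\le C_1$. By (2), $14D\rho\le C_2$. The condition $\mathbb E|\theta|<\infty$ is already needed for the expectation in $C_2$ to be finite. Both original bounds therefore follow at full strength.

**Steps removed.** The Wasserstein proof keeps the original coupling, but its chain of norm estimates becomes one application of (4). The same inequality handles covariances, so we never compute a posterior covariance or bound its terms one by one. The Fourier estimate needs no covering numbers, tail bounds, entropy integral or truncation.

For that last step we use symmetrization and contraction, a strategy that Rahimi and Recht (2008, Theorem 3.2) applied to uniform approximation by random bases. Sriperumbudur and Szabó (2015) note that this theorem does not directly cover RFF kernels, but that its proof could be modified to do so. Appendix A.2 carries out such a modification.

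**What the constants gain.** The Wasserstein constant is of order $\sqrt\kappa$ rather than $\kappa$, and the covariance factor is of order $\kappa$ rather than $m\kappa^2$. The explicit factor $\sqrt d$ disappears, as does Sutherland and Schneider's exclusion of very small domains and feature counts. Moreover, $C_2$ diverges with $\ell$ when $\theta$ is unbounded, whereas $\rho$ stays bounded whenever $\mathbb E|\theta|^2<\infty$.

Chaining remains useful on large domains, where it gives logarithmic dependence on $D$ (Sriperumbudur and Szabó, 2015). Any such estimate of the prior error can be inserted into (5).

## 5 Conclusion

A decoupled sample depends on its prior through a single signed measure, and the independence behind Matheron's rule bounds that measure's total variation. Integrating once gives the Wasserstein bound, and integrating twice gives the covariance bound. These steps apply to any approximate prior. Only the rate in $\ell$ is specific to Fourier features, and it rests on the fact that cosine is Lipschitz.

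## A Error analysis

### A.1 Sample paths

*Proof of Proposition 3.* Couple $f^{(w)}$ and $f$ in any way, and use the same independent $\mathbf u$ in both halves of (3). By (4), for every $x$,
$$
|f^{(d)}(x)-f^{(s)}(x)|=\Big|\int(f^{(w)}-f)\,\mathrm dr_x\Big|\le\Lambda\,\|f^{(w)}-f\|_\infty.
$$
Squaring, integrating over $\mathcal X$, taking expectations and minimizing over couplings gives
$$
W_{2,L^2(\mathcal X)}(f^{(d)},f^{(s)})\le\operatorname{vol}(\mathcal X)^{1/2}\Lambda\,W_{2,C(\mathcal X)}(f^{(w)},f).
$$
The triangle inequality completes the proof. ∎

### A.2 Covariances

The following lemma replaces chaining. Its middle step is the contraction principle of Ledoux and Talagrand (1991), proved by the two-point argument found in Meir and Zhang (2003).

**Lemma 5.** *Let $(\theta_i,\psi_i)_{i\le\ell}$ be i.i.d. in $\mathbb R^d\times\mathbb R$, with $\rho<\infty$ defined as in (2). Put $g_i(t)=\cos(\theta_i^\top t+\psi_i)-\cos\psi_i$. Then, for $h\ge0$,*
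$$
\mathbb E\sup_{|t|\le h}\Big|\sum_{i=1}^\ell\big(g_i(t)-\mathbb Eg_i(t)\big)\Big|\le4h\rho\sqrt\ell.
$$

*Proof.* All suprema are over the ball of radius $h$. Let $g_i'$ be independent copies of the $g_i$, and let $\varepsilon_i$ be independent uniform signs. By Jensen's inequality and the symmetry of $g_i-g_i'$,
$$
\mathbb E\sup\sum_i(g_i-\mathbb Eg_i)\le\mathbb E\sup\sum_i\varepsilon_i(g_i-g_i')\le2\,\mathbb E\sup\sum_i\varepsilon_ig_i. \tag{7}
$$
Now fix the pairs $(\theta_i,\psi_i)$. Since cosine is 1-Lipschitz, every bounded function $A$ satisfies
$$
\begin{aligned}
\sup(A+g_i)+\sup(A-g_i)
&\le\sup_{s,t}\big[A(s)+A(t)+|\theta_i^\top(s-t)|\big]\\
&=\sup_s\big[A(s)+\theta_i^\top s\big]+\sup_t\big[A(t)-\theta_i^\top t\big].
\end{aligned}
$$
The equality holds because exchanging $s$ and $t$ lets us drop the absolute value. Take $A$ to be the sum of the other $\ell-1$ signed terms. Then replacing $g_i(t)$ by $\theta_i^\top t$ cannot decrease the average of the supremum over $\varepsilon_i$. Doing so for each $i$ in turn gives
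$$
\mathbb E_\varepsilon\sup\sum_i\varepsilon_ig_i\le h\,\mathbb E_\varepsilon\Big|\sum_i\varepsilon_i\theta_i\Big|\le h\Big(\sum_i|\theta_i|^2\Big)^{1/2}.
$$
Thus (7) is at most $2h\rho\sqrt\ell$, and the same argument applies to $-g_i$. Both one-sided suprema are nonnegative because $g_i(0)=0$, so their sum bounds the supremum of the absolute value. ∎

*Proof of Proposition 4.* Put $e=k^{(w)}-k$. In (3), the term containing $\mathbf u$ is independent of the priors and contributes equally to both covariances. Hence
$$
k^{(d)}(x,x')-k^{(s)}(x,x')=\iint e\;\mathrm dr_x\,\mathrm dr_{x'}, \tag{8}
$$
and (4) gives (5).

For the RFF prior, set $\psi_i=2\theta_i^\top z_1+2\tau_i$ and $e_0=\frac1\ell\sum_i\cos\psi_i$. The product formula for cosines gives
$$
\ell\,\big(e(x,x')-e_0\big)=\sum_i\Big[\cos\big(\theta_i^\top(x-x')\big)-k(x-x')\Big]+\sum_i\Big[\cos\big(\theta_i^\top(x+x'-2z_1)+\psi_i\big)-\cos\psi_i\Big].
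$$
Given $\theta_i$, the phase $\psi_i$ is uniform modulo $2\pi$. So the terms of the second sum have mean zero, and $\mathbb E_\phi e_0^2=1/(2\ell)$. Apply Lemma 5 to the first sum with zero phases and $h=D$, and to the second with $h=2D$. This yields
$$
\mathbb E_\phi\|e-e_0\|_\infty\le\frac{12D\rho}{\sqrt\ell}.
$$

The constant $e_0$ contributes $e_0\,r_x(\mathcal X)\,r_{x'}(\mathcal X)$ to (8). Since $\boldsymbol\alpha(z_1)$ is a coordinate vector, $r_x(\mathcal X)=\mathbf 1^\top\big(\boldsymbol\alpha(z_1)-\boldsymbol\alpha(x)\big)$. Lemma 2 with $\xi=f(z_1)-f(x)$, together with $1-\cos s\le|s|$ and (2), gives
$$
r_x(\mathcal X)^2\le2\kappa\big(1-k(x-z_1)\big)\le2\kappa D\rho.
$$
Therefore
$$
\mathbb E_\phi\|k^{(d)}-k^{(s)}\|_\infty\le\Lambda^2\,\mathbb E_\phi\|e-e_0\|_\infty+2\kappa D\rho\;\mathbb E_\phi|e_0|\le\frac{(12\Lambda^2+\sqrt2\,\kappa)\,D\rho}{\sqrt\ell}.
$$
As $\kappa\le\Lambda^2$, the triangle inequality gives (6). ∎
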